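# Which Mixtures of Cell Types Can Overexpression Produce? The Fate Complex of a Module-Based Neural ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

PerturbODE represents the overexpression of a transcription factor (TF) by a flow map that moves a whole population of cells. We ask which mixtures of stable cell types can be produced by composing these maps, with the network fixed and every cell receiving the same input. We assume strong connectivity, distinct decay rates, and enough TFs to shift each module in either direction. The mixtures that can be approximated from every heterogeneous population then form a simplicial complex. Thus, if some cell types can always be made to coexist in trace amounts, they can be made in any proportions and with arbitrarily high purity. We determine the edges of this complex for all activation gains. For steep modules, we determine all faces spanned by on/off cell types in two classes of networks. The main proof flattens the population onto a curve and uses the Schwarzian derivative to sort cells along it.

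## 1 Introduction

Overexpression screens such as the TF Atlas (Joung et al., 2023) drive stem cells toward many fates. Lin et al. (2025) model these experiments with PerturbODE, a neural ordinary differential equation in which genes act through sigmoidal modules. An intervention adds a constant to one transcription rate, and the resulting flow transports the control population to the perturbed one.

A fitted model also predicts what happens when interventions are applied in sequence. This raises a design question. Can a sequence of overexpressions turn one dish of cells into a prescribed mixture, say 60% of one type, 30% of a second and 10% of a third? The input cannot address cells individually, so it must exploit their initial differences, which RNA decay continually erases.

One might expect the feasible proportions to form a curved region that depends on the kinetic constants. We show that 1) feasibility from every population depends only on which types are present, 2) two types can be mixed exactly when their difference lies in a cone determined by the linearized network, and 3) for steep modules, sign-consistent networks allow exactly the nested families of on/off cell types, while one activator–inhibitor pair of modules allows every family.

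## 2 Related Work

**Inference under shift interventions.** Lin et al. (2025) and Zweig et al. (2025) study when perturbation data determine a network. We take the network as known and study what perturbations can do with it.

**Reprogramming and ratio control.** Del Vecchio et al. (2017) show that preset overexpression can fail to reach a desired state of a cooperative network. The question closest to ours is that of Salzano et al. (2022), who use feedback on a common input to regulate the ratio of the two phenotypes of a toggle switch. Order preservation is a classical constraint on cooperative dynamics (Smith, 1995).

**Ensemble control and neural ODE universality.** Agrachev and Sarychev (2020) control ensembles of points under Lie bracket conditions. Neural ODEs with time-dependent weights can interpolate finite data and transport distributions (Ruiz-Balet and Zuazua, 2023; Cheng et al., 2023; Álvarez-López et al., 2026). Raginsky (2024) steers densities with state feedback.

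**Key Limitations.** Overexpression provides neither adjustable weights nor cell-specific feedback. Moreover, a regulatory network may preserve an order or contract volume under every input, so its flows need not be universal approximators. Our first two theorems cover these networks as well. We know of no earlier description of their attainable mixtures.

## 3 Methods

### 3.1 Model and protocols

With $d\ge2$ genes and $l$ modules, the PerturbODE field is

$$f(x)=\sum_{j=1}^l a_j\,\sigma\big(\alpha_j(b_j^\top x-\beta_j)\big)-Wx. \tag{1}$$

Here $a_j$ is a column of $A$, $b_j^\top\ne0$ is a row of $B$, $\sigma$ is the logistic function, $\alpha_j>0$ is a gain, and $W=\operatorname{diag}(w_i)$. Module $j$ *reads* gene $k$ if $B_{jk}\neq0$ and *regulates* gene $i$ if $A_{ij}\ne0$. The gene graph has an edge $k\to i$ when some module does both.

Some genes are designated as TFs. A *protocol* is a finite sequence of interventions $\dot x=f(x)+se_i$, each with its own TF $i$, strength $s\ge0$ and duration. Afterwards, the cells follow $f$. Throughout, we assume:

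- **(A1)** The nonnegative combinations of the TF columns of $B$ fill $\mathbb R^l$.
- **(A2)** The gene graph is strongly connected, and $0<w_1<\dots<w_d$.

Assumption (A1) requires more TFs than modules. Assumption (A2) holds, after relabeling genes, for almost all parameters.

### 3.2 Populations and mixtures

A *population* is a probability measure on $\mathbb R^d$ without atoms. A *cell type* is an asymptotically stable equilibrium $x$ of $f$, with basin $\mathcal B(x)$. Its *yield* $y_x$ is the fraction of the population that a protocol sends into $\mathcal B(x)$.

A *mixture* is a finitely supported probability vector $p$ on the cell types. It is *attainable* if, for every population and every $\varepsilon>0$, some protocol has $y_x\ge p_x-\varepsilon$ for all $x$.

A finite set $\Sigma$ of cell types is *compatible* if, for every population, some protocol has $y_x>0$ for all $x\in\Sigma$. These yields may be arbitrarily small. Compatible sets form a simplicial complex, which we call the *fate complex*.

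### 3.3 The network cone

The difference of two cells obeys $\dot v=J_{\lambda(t)}v$, where

$$J_\lambda=\sum_j\lambda_ja_jb_j^\top-W,\qquad \lambda\in\Lambda=\prod_j[0,\alpha_j/4].$$

The top corner of $\Lambda$ gives $\mathbf G/4-W$, where $\mathbf G=A\operatorname{diag}(\alpha)B$ is the network matrix of Lin et al. Let $\mathcal S$ be the semigroup generated by $e^{tJ_\lambda}$ for $t\ge0$ and $\lambda\in\Lambda$. The *network cone* is

$$C=\overline{\{rge_1: r\in\mathbb R,\ g\in\mathcal S\}}.$$

Define $\mathcal S_\infty$ and $C_\infty$ in the same way with $\lambda\in[0,\infty)^l$.

## 4 Results: Arbitrary Gains

**Coexistence in any amount gives control of the proportions.**

**Theorem 1.** *A mixture is attainable if and only if its support is compatible. The attainable mixtures are therefore the union of the faces of the fate complex.*

The proof (Appendices A.1–A.5) uses decay to flatten the population onto a curve. Repeated trips from the curve back to itself generate a semigroup of maps of the line. This semigroup can always divide a population into two clusters of prescribed mass. If three fates can coexist, it must also contain a fold or a map with positive Schwarzian derivative somewhere. Either one suffices for any number of clusters.

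**The linearized network determines which pairs can be mixed.**

**Theorem 2.** *Two distinct cell types $x,x'$ are compatible if and only if $x-x'\in C$. If $x-x'\notin C$, every protocol satisfies*

$$2y_xy_{x'}\le\Pr(Z-Z'\notin C),$$

*where $Z,Z'$ are independent cells from the initial population.*

## 5 Results: Steep Modules

For $h\in\{0,1\}^l$, put $x_h=W^{-1}Ah$. Call $h$ a *stable pattern* if

$$(2h_j-1)(b_j^\top x_h-\beta_j)>0\quad\text{for all }j.$$

Fix a closed cube $Q_h$ centered at $x_h$ on which these inequalities persist. As $\min_j\alpha_j\to\infty$, the field converges in $C^1(Q_h)$ to $-W(x-x_h)$. For large gains, $Q_h$ therefore contains one cell type, which attracts the whole cube. We label that type $h$.

Call the network *sign-consistent* if reversing the signs of some gene coordinates makes $A$ and $B$ nonnegative.

**Sign structure determines the higher faces.**

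**Theorem 3.** *Fix $A,B,W,\beta$. There is $\alpha_*$ such that the following hold whenever $\min_j\alpha_j\ge\alpha_*$.*

*(a) In a sign-consistent network, a set of stable patterns is compatible if and only if it is a chain in the coordinatewise order.*

*(b) If $C_\infty=\mathbb R^d$ and $b_j^\top a_j\ne0$ for some $j$, every mixture of stable patterns is attainable.*

The threshold $\alpha_*$ does not depend on the population, the proportions or the accuracy.

For example, take four TFs with distinct decay rates and

$$B=\begin{pmatrix}1&-1&0.1&-0.1\\0.1&-0.1&1&-1\end{pmatrix},\qquad A=WB^\top,\qquad\beta=(1,1).$$

This is a sign-consistent pair of coupled switches, and all four patterns are stable. For large gains, their attainable mixtures form two triangles, on $\{00,10,11\}$ and $\{00,01,11\}$.

**One activator–inhibitor pair removes all restrictions.**

**Proposition 4.** *Write $M_{ij}=b_i^\top a_j$. If two modules, labeled 1 and 2, satisfy*

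$$M_{11}>0>M_{22},\qquad M_{11}M_{22}>M_{12}M_{21},$$

*then the hypotheses of Theorem 3(b) hold. If $A,B$ have independent standard Gaussian entries, such a pair exists with probability at least $1-(7/8)^{\lfloor l/2\rfloor}$.*

## 6 Discussion

### 6.1 Scope of the protocols

The protocols are open-loop, but their design uses the network and the initial distribution. We give no bounds on dose, duration or switching frequency. The construction compresses cells into very small regions, so it does not establish robustness to intrinsic noise.

### 6.2 The remaining faces

Theorems 1 and 2 apply to every network satisfying (A1)–(A2). Outside the cases of Theorem 3, we have no algebraic test for faces with three or more vertices. In particular, we do not know whether pairwise compatibility implies compatibility.

## 7 Conclusion

In PerturbODE, whether sequential overexpression can produce a mixture from every population is a combinatorial question. The network restricts which cell types can appear together, and places no further restriction on their proportions.

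## Impact Statement

These are existence results for a deterministic model. They are not laboratory or clinical procedures.

## A Appendix

### A.1 Relaxed flows

**Notation.** A *response* of module $j$ is a function $g(y)=\int\sigma(\alpha_j(y-\theta))\,\nu(d\theta)$, where $\nu\ge0$ has mass at most one. A *relaxed flow* is a finite-time flow map of

$$\dot x=\sum_ja_jg_j(t,b_j^\top x)-Wx+c(t). \tag{2}$$

Each $g_j(t,\cdot)$ is a response, $c(t)\in\mathbb R^d$ is unconstrained, and both are piecewise continuous in time. Relaxed flows multiply tangent vectors and differences of cells by matrices in $\overline{\mathcal S}$.

Let $\mathcal F$ be the closure of the relaxed flows under locally uniform convergence. It is a semigroup. It contains the protocol maps, all translations, the decays $e^{-Wt}$, and the forward flows of

$$V_\lambda(x)=\sum_j\frac{4\lambda_j}{\alpha_j}a_j\Big(\sigma(\alpha_jb_j^\top x)-\tfrac12\Big)-Wx=J_\lambda x+O(|x|^2),\qquad\lambda\in\Lambda.$$

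**Lemma A.1.** *Suppose $F\in\mathcal F$ maps compact sets $K_x$ into $\mathcal B(x)$, for finitely many cell types $x$. Then some protocol does the same.*

*Proof.* The condition is open, so we may take $F$ to be a relaxed flow. Extend its control by the unforced dynamics, and solve $\dot q=-Wq+c$ with $q(0)=0$. Subtracting $q$ from the trajectories gives a system (2) with shifted responses and $c=0$. Since $q\to0$ and attraction is uniform on compact subsets of a basin, we may stop at a late time and assume $c=0$.

Every response is a locally uniform limit of convex combinations of the functions $\sigma(\alpha_j(\cdot-\theta))$, with any missing mass sent to $\theta=+\infty$. These functions are uniformly bounded and Lipschitz. By fast switching and then smoothing, we may assume that $g_j=\sigma(\alpha_j(\cdot-\theta_j(t)))$, where $\theta$ is smooth on $[0,T]$ and equals $\beta$ near both ends. Denote these trajectories by $z(t)$, continued by $f$ after time $T$.

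By (A1), there is a smooth $q_0(t)$, supported on the TFs and vanishing near $0$ and from $T$ on, with $Bq_0=\beta-\theta$. There is also a vector $n\in\ker B$ that is positive on the TFs and zero elsewhere. Put $q=q_0+\tau n$, where $\tau=Rt$ on $[0,T]$ and $\dot\tau=-w_1\tau$ afterwards.

Then $z+q$ solves $\dot x=f(x)+c$ with $c=\dot q+Wq$. This input is supported on the TFs and is nonnegative for large $R$. Since $q\to0$, we may stop at a finite time. Fast alternation between single TFs approximates $c$ by a protocol. ∎

### A.2 Pulses and sweeps

A *pulse* of module $j$ is the time-$\tau$ map of $\dot x=\epsilon a_j\sigma(\alpha_jb_j^\top x)-Wx$, with $\epsilon,\tau\in[0,1]$. A *sweep* consists of $d$ rounds of pulses of all modules, each pulse having its own parameters.

**Lemma A.2.** *Let $v$ be a nonzero tangent vector, or the difference of two distinct cells. For almost every sweep, the image of $v$ has no zero coordinate. Consequently, for each population, almost every sweep makes the law of the first coordinate atomless.*

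*Proof.* A pulse sends $v$ to a vector $v'$ with

$$e^{w_i\tau}v_i'=v_i+\epsilon A_{ij}\int_0^\tau e^{w_it}\lambda(t)\,b_j^\top e^{-Wt}v\,dt+O(\epsilon^2), \tag{3}$$

where $\lambda(t)>0$ is a tangent or secant slope of the sigmoid. Suppose module $j$ reads a gene in the support of $v$. The rates are distinct, so $b_j^\top e^{-Wt}v$ is a nonzero analytic function. The integral is therefore nonzero for small $\tau>0$, and a weak pulse adds all genes regulated by $j$ to the support.

By strong connectivity, some sweep gives full support. By analyticity in the parameters, almost every sweep does. The last claim follows by applying Fubini's theorem to two independent cells. ∎

### A.3 Flattening a population onto a curve

The next lemma uses Poincaré's classical rescaling at an unstable equilibrium.

**Lemma A.3.** *If $f$ has two equilibria, there is a bounded real-analytic curve $\Psi:\mathbb R\to\mathbb R^d$, with $\Psi(0)=0$ and $\Psi'(0)\ne0$, such that $x\mapsto\Psi(L(x_1))$ belongs to $\mathcal F$ for every increasing affine function $L$.*

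*Proof.* The difference $\delta$ of the equilibria satisfies $J_\lambda\delta=0$ for some $\lambda$ in the interior of $\Lambda$. Indeed, use the secant slopes when $b_j^\top\delta\ne0$, and any interior values otherwise. The polynomial $\det(-J_\lambda)$ is affine in each $\lambda_j$, hence harmonic, and it is positive at $\lambda=0$. By the minimum principle it is negative somewhere in $\Lambda$. At that point $J=J_\lambda$ has a positive eigenvalue.

Let $E_t$ be the flow of $V_\lambda$, and put $N(t)=\|e^{tJ}\|$. Then $N(t)\asymp(1+t)^re^{\kappa t}$ for some $r\ge0$ and $\kappa>0$. For complex $z$ and $0\le s\le t$, write $\zeta(s)=|z|e^{-\kappa(t-s)}$. We claim that, for suitable constants $M,\rho>0$,

$$|E_s(z/N(t))|\le2M\zeta(s)\qquad\text{whenever }\zeta(s)\le\rho. \tag{4}$$

The field is holomorphic near zero. In the variation-of-constants formula, the linear term is at most $M\zeta(s)$. As long as (4) holds, the nonlinear term is at most a constant times

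$$\int_0^sN(s-u)\zeta(u)^2\,du\le\zeta(s)^2\int_0^\infty N(u)e^{-2\kappa u}\,du.$$

For small $\rho$, a continuity argument proves (4).

For each integer $m\ge0$, the maps $z\mapsto E_{t-m}(z/N(t))$ are thus uniformly bounded and holomorphic on $|z|<\rho e^{\kappa m}$. Apply Montel's theorem and a diagonal argument, and compose with $E_m$. Along some sequence $t_n\to\infty$, this gives

$$E_{t_n}(z/N(t_n))\to\Theta(z)$$

locally uniformly on $\mathbb R^d$. The limit is real-analytic, with $\Theta(0)=0$ and $\|D\Theta(0)\|=1$. It is bounded because $V_\lambda(x)+Wx$ is bounded.

The images under $e^{-Wt}$ of a vector with full support span $\mathbb R^d$. By Lemma A.2, a sweep followed by a decay and a translation therefore gives a smooth $P\in\mathcal F$ with $P(0)=0$ and $v=DP(0)e_1\notin\ker D\Theta(0)$. Set $\Psi(s)=\Theta(sv)$.

Given $k>0$, choose $\tau_n$ with $e^{-w_1\tau_n}=k/N(t_n)$. Since $w_1$ is the unique smallest rate, $N(t_n)P(e^{-W\tau_n}x)\to kx_1v$ locally uniformly. Hence $E_{t_n}\circ P\circ e^{-W\tau_n}$ converges to $x\mapsto\Psi(kx_1)$. Translating $x$ supplies the constant term of $L$. ∎

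### A.4 Sorting on the line

Let $\mathcal M$ be a set of continuous maps $\mathbb R\to\mathbb R$ that contains the increasing affine maps and is closed under composition and locally uniform limits. We say that it *sorts into $K$ classes* if the following holds. For every atomless probability measure $m$, probability vector $p$, disjoint nonempty open intervals $U_1,\dots,U_K$, and $\varepsilon>0$, some $\psi\in\mathcal M$ satisfies $m(\psi^{-1}U_k)\ge p_k-\varepsilon$ for all $k$.

Away from critical points, the Schwarzian derivative $\mathrm S\psi=\psi'''/\psi'-\frac32(\psi''/\psi')^2$ satisfies

$$\big(|\psi'|^{-1/2}\big)''=-\tfrac12\,\mathrm S\psi\;|\psi'|^{-1/2}. \tag{5}$$

This identity gives the minimum principle used by Singer (1978) to bound numbers of attractors.

**Lemma A.4.** *Suppose $\mathcal M$ contains a bounded nonconstant analytic function $\psi_0$. Then it sorts into two classes. It sorts into any number of classes if it also contains an analytic function that either (i) has positive Schwarzian derivative at a noncritical point, or (ii) is not monotone.*

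*Proof.* We use the saturation method of geometric control (Jurdjevic and Kupka, 1981). Call a function on an open interval *available* if $\mathcal M$ approximates it uniformly on compact subintervals. Call a locally Lipschitz function $X$ a *generator* if, on each compact subinterval, the distance from $s+\tau X(s)$ to $\mathcal M$ is $o(\tau)$ as $\tau\downarrow0$.

Composition shows that the generators on an interval form a convex cone. This cone is closed under locally uniform limits. By Euler's method, the forward flow of a generator is available as long as trajectories stay in the interval.

If a function $s+cs^k+O(s^{k+1})$ with $k\ge2$ is available near zero, conjugating by dilations shows that $cs^k$ is a generator on $\mathbb R$. Similarly, if an element of $\mathcal M$ has negative derivative somewhere, then $-s\in\mathcal M$.

*Step 1: Möbius maps.* If $\psi_0$ is nondecreasing, boundedness forces $\psi_0''$ to take both signs at noncritical points. Affine normalization at these points gives the generators $\pm s^2$. Otherwise $-s\in\mathcal M$; normalization gives one of $\pm s^2$, and reflection gives the other. Their flows, together with affine maps, make every increasing Möbius map available on every interval without a pole.

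*Step 2: the Schwarzian gives a generator.* Suppose an analytic element has Schwarzian derivative $S\ne0$ at a noncritical point. Möbius normalization, with a reflection if its derivative is negative, turns it into $s+Ss^3/6+O(s^4)$. Thus $Ss^3$ is a generator. Conjugating by $s\mapsto-1/(s-q)$ shows that

$$-S/(s-q)\ \text{ is a generator on }(q,\infty),\text{ for every }q. \tag{6}$$

*Step 3: clipping.* The function $\psi_0$ has negative Schwarzian derivative somewhere. Otherwise, (5) would make $|\psi_0'|^{-1/2}$ concave between critical points. A concave function cannot tend to $+\infty$ at a finite endpoint, so there would be no critical points. A positive concave function on $\mathbb R$ is constant, so $\psi_0$ would be affine, a contradiction.

By (6), $1/(s-q)$ is a generator. Its flows, the Loewner slit maps

$$\pi_{q,r}(s)=q+\sqrt{(s-q)^2+r^2},$$

are available and map $(q,\infty)$ onto $(q+r,\infty)$. Fix $q_0<q_1$, put $r=(q_1-q_0)/n$, and compose these maps for $q=q_0,q_0+r,\dots,q_1-r$.

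The composition is increasing and is at least $\max(s,q_1)$. It moves a point $s\ge q_1+\eta$ by at most $nr^2/(2\eta)$, which tends to zero as $n\to\infty$. It therefore converges uniformly on $(q_0,\infty)$ to $\max(s,q_1)$. Hence $\max(s,q_1)\in\mathcal M$.

Applying this to the reflected semigroup $\{-\psi(-s):\psi\in\mathcal M\}$ gives $\min(s,q_1)\in\mathcal M$. So $\mathcal M$ contains all increasing ramps. A steep ramp at the appropriate quantile sorts into two classes.

*Step 4: case (i).* Now both signs of $1/(s-q)$ are generators. On a compact interval, these functions, with $q$ to its left, span a dense subspace of the continuous functions. Indeed, expansion at $q=-\infty$ shows that any annihilating measure has zero moments.

Every smooth function is therefore a generator. Following the linear isotopy from the identity shows that every smooth function with positive derivative is available (compare Li et al., 2023). Increasing staircases then sort into any number of classes.

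*Step 5: case (ii).* Here $-s\in\mathcal M$, and rescaling at a local extremum gives $s^{2n}\in\mathcal M$ for some $n\ge1$. Restrict $m$ to a large compact interval. Perturb the $p_k$ slightly so that they are positive and their sum is less than the remaining mass.

By induction on $k$, we construct disjoint sets $E_1,\dots,E_k,R$, a bounded open interval $I$, and a function $r:R\to(-\infty,\inf I]$ such that:

- $m(E_i)=p_i$ and $m(R)>p_{k+1}+\dots+p_K$;
- $r$ has atomless law under $m|_R$;
- for every $(t_1,\dots,t_k)\in I^k$, some element of $\mathcal M$ equals $t_i$ on $E_i$ and equals $r$ on $R$.

For $k=0$, use the identity. For the inductive step, choose $q<\inf I$ so that $E_{k+1}=\{r\le q\}$ has mass $p_{k+1}$. Take $\eta>0$ small, and replace $R$ by $\{r\ge q+\eta\}$ and $I$ by $(\inf I,\inf I+\eta)$. The strict mass inequality survives.

For any $t\in I'=(q,q+\eta)$, the clip $\max(s,t)$ sends $E_{k+1}$ to $t$ and leaves the other tracked values unchanged. Next apply $(s-c)^{2n}$, where $c$ is the midpoint between $I'$ and $I$. This fold maps $I'$ and $I$ onto the same interval and sends the values on $R$ below it. Their law remains atomless, which completes the induction.

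At $k=K$, an affine map stretches $I$ to meet every $U_i$, and the $t_i$ can be chosen independently. ∎

### A.5 Proof of Theorem 1

**Proposition A.5.** *Let $\Psi$ be any curve with the properties in Lemma A.3, and let $I_0\ni0$ be a bounded open interval on which $\Psi'\ne0$. Suppose that, for some $F\in\mathcal F$, the arc $F(\Psi(I_0))$ meets the basin of every type in a finite set $\Sigma$. Then every mixture supported on $\Sigma$ is attainable.*

*Proof.* Let $\mathcal O$ consist of the continuous functions $u:\mathbb R^d\to\mathbb R$ such that $\Psi\circ L\circ u\in\mathcal F$ for all increasing affine $L$. Then $x_1\in\mathcal O$ and $\mathcal O\circ\mathcal F\subset\mathcal O$. Define

$$\mathcal M=\{\psi\in C(\mathbb R):\psi\circ\mathcal O\subset\mathcal O\}.$$

This is a closed semigroup containing the increasing affine maps. For every $H\in\mathcal F$, it contains the first coordinate $(H\circ\Psi)_1$, because $\Psi\circ u\in\mathcal F$ whenever $u\in\mathcal O$. Taking $H$ to be a suitable sweep gives a bounded nonconstant analytic element.

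By Lemma A.1, we may take $F$ to be a protocol map, and hence an analytic diffeomorphism. Choose disjoint open intervals $U_x\subset I_0$ with $F(\Psi(U_x))\subset\mathcal B(x)$.

For any population, Lemma A.2 gives $u\in\mathcal O$ with atomless law. If $\mathcal M$ sorts into $|\Sigma|$ classes, then some map $F\circ\Psi\circ\psi\circ u\in\mathcal F$ has the required yields up to $\varepsilon/2$. Lemma A.1, applied to large compact subsets of the preimages of the basins, gives a protocol. By Lemma A.4, it remains to verify (i) or (ii) when $|\Sigma|\ge3$.

Choose three types, with intervals $U<U'<U''$, and a sweep $P$ that gives these types distinct first coordinates. Let $\phi_t$ be the flow of $f$, and put

$$\gamma=P\circ\phi_t\circ F\circ\Psi,\qquad\psi=\gamma_1\in\mathcal M.$$

As $t\to\infty$, the function $\psi$ tends to three distinct constants on these intervals. For large $t$, the mean value theorem gives $s<s'<s''$ in $I_0$ with

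$$|\psi'(s')|<\min\big(|\psi'(s)|,|\psi'(s'')|\big).$$

If $\psi$ has no critical point in $I_0$, then $|\psi'|^{-1/2}$ is not convex there, and (5) gives (i). If $\psi$ is not monotone, (ii) holds.

In the remaining case, $\psi$ is monotone and has a critical point $s_0\in I_0$. The vector $v=\gamma'(s_0)$ is nonzero. Suppose that no module regulating gene 1 reads its support. Apply a weak pulse that enlarges the support, as in Lemma A.2. This module does not regulate gene 1, so the pulse only multiplies $\psi$ by a positive constant. After finitely many such steps, some module reads the support of $v$ and regulates gene 1.

Pulse that module. By (3), after rescaling we obtain analytic functions $\psi_\epsilon\in\mathcal M$ with

$$\psi_\epsilon'=\psi'+\epsilon\chi+O(\epsilon^2)$$

uniformly near $s_0$, where $\chi$ is continuous and $\chi(s_0)\ne0$. Suppose $\psi'\ge0$; the other sign is symmetric. Take a small closed interval around $s_0$ on which $\chi\ne0$ and at whose endpoints $\psi'>0$.

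If $\chi<0$ there, then $\psi_\epsilon$ is not monotone for small $\epsilon>0$. If $\chi>0$, then $\psi_\epsilon'$ is positive on the interval and smaller at $s_0$ than at both endpoints, so (5) gives (i). ∎

*Proof of Theorem 1.* The support of an attainable mixture is compatible by definition. A single type is attainable by Lemma A.1, since $\mathcal F$ contains the constant maps. If $\Sigma$ is compatible and $|\Sigma|\ge2$, apply compatibility to the image under $\Psi$ of the uniform law on $I_0$. This law is atomless, so the hypothesis of Proposition A.5 holds. ∎

### A.6 Proof of Theorem 2

*Necessity.* A difference in $C$ stays in $C$, including in the limit $t\to\infty$. If $x-x'\notin C$, two cells whose difference lies in $C$ cannot converge to $x$ and $x'$. This gives the inequality. Its right side vanishes for a population on a segment parallel to $e_1$.

*Sufficiency.* Let $\delta=x-x'\in C$, and let $u$ be the difference of the module activities at the two types. Then $W\delta=Au$. Put $m_j(y)=\tanh(\alpha_jy/4)$. This is the sigmoid increment of largest magnitude over an interval of signed length $y$. Hence $0<u_j/m_j(b_j^\top\delta)\le1$ whenever $u_j\neq0$.

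The ratio $y/m_j(y)$ increases strictly with $|y|$. We can therefore choose $s_1<1$ and a cube $Q$ centered at $\delta$ such that $x'+s_1Q\subset\mathcal B(x)$ and

$$k_j(s,v):=\frac{su_j}{m_j(sb_j^\top v)}\in[0,1]\qquad(0<s\le s_1,\ v\in Q).$$

When $u_j=0$, set $k_j=0$.

Suppose two cells differ by $s_0v_0$, with $0<s_0\le s_1$ and $v_0\in Q$. Let

$$s=s_0e^{\kappa t},\qquad\dot v=-W(v-\delta)-\kappa v,\qquad v(0)=v_0.$$

For small $\kappa>0$, the vector $v$ stays in $Q$. The curves $\pm sv/2$ solve $\dot x=V_{\lambda(t)}(x)$ with $\lambda_j=\alpha_jk_j(s,v)/4$. Translate the two cells onto these curves, stop at $s=s_1$, and translate the second cell to $x'$. They now lie in the two basins.

It remains to find such a pair. The support of a population has no isolated points, so it contains distinct points $z_n\to z$ whose normalized differences from $z$ tend to a unit vector $v$. By Lemma A.2, the invariant cone $\overline{\mathbb R\mathcal Sv}$ contains a vector with nonzero first coordinate. Applying the decays shows that it contains $e_1$, and hence $C$.

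Thus a nonzero multiple of $gv$ lies in the interior of $Q$ for some $g\in\mathcal S$. A translation followed by flows of the $V_\lambda$ has derivative $g$ at $z$. For large $n$, the images of $z_n$ and $z$, in a suitable order, form the required pair. Small neighborhoods of both points have positive mass, and Lemma A.1 finishes the proof. ∎

### A.7 Proof of Theorem 3

We may assume that there are at least two stable patterns.

**Reduction to monotone responses.** The class $\mathcal F$ increases with each gain. This follows from the classical self-decomposability of the logistic law. The distribution function $\sigma(\alpha\,\cdot)$ has characteristic function $\prod_{n\ge1}(1+t^2/(\alpha n)^2)^{-1}$. For $\alpha'\le\alpha$, each ratio

$$\frac{1+t^2/(\alpha n)^2}{1+t^2/(\alpha' n)^2}$$

is the characteristic function of a mixture of a point mass and a Laplace law. So $\sigma(\alpha'\,\cdot)$ is a response at gain $\alpha$. We may therefore fix one curve $\Psi$ that satisfies Lemma A.3 for all sufficiently large gains.

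Define the *limit system* to be (2) with arbitrary nondecreasing responses that take values in $[0,1]$ and are Lipschitz uniformly in time. Up to a constant absorbed in $c(t)$, such a function is the distribution function of a measure of mass at most one. Smoothing by the logistic kernel approximates it uniformly by responses at large gain.

By Proposition A.5, a set $\Sigma$ of patterns is compatible for all large gains if some flow of the limit system sends points of $\Psi(I_0)$ into the interior of each $Q_h$, $h\in\Sigma$. There are finitely many sets of patterns, so one threshold $\alpha_*$ serves for all of them.

**Part (a).** Use coordinates in which $A,B\ge0$, and construct $\Psi$ in these coordinates. Every $J_\lambda$ has nonnegative off-diagonal entries. Thus $\mathcal F$ preserves order and $C\subset\mathbb R_+^d\cup(-\mathbb R^d_+)$. By Theorem 2, compatible types are ordered, and so are their patterns.

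Conversely, let $h^1\le\dots\le h^K$. The curve $\Psi$ is nondecreasing, so after a sweep its tangent at zero is strictly positive. Choose points $z^1,\dots,z^K$ on the swept arc that increase strictly in every coordinate. The curves

$$z^k(t)=e^{-Wt}z^k+(I-e^{-Wt})x_{h^k}$$

remain strictly ordered. For each $j$, piecewise linear interpolation gives a nondecreasing response with $g_j(t,b_j^\top z^k(t))=h_j^k$. These curves then solve the limit system, and they enter the required cubes in finite time.

**Part (b), linear maps.** Let $\mathfrak g$ be the Lie algebra generated by $W$ and the matrices $a_jb_j^\top$. A subspace invariant under $W$ is a coordinate subspace, so strong connectivity makes $\mathfrak g$ irreducible.

Take $a=a_j$ and $b=b_j$ with $b^\top a\ne0$, and put $\Pi=ab^\top/(b^\top a)$. Decomposing under $\operatorname{ad}\Pi$ shows that $X\Pi\in\mathfrak g$ whenever $X\in\mathfrak g$. If also $ub^\top\in\mathfrak g$, then

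$$[X,ub^\top]\Pi=Xub^\top-\frac{b^\top Xa}{b^\top a}\,ub^\top\in\mathfrak g.$$

Hence $\{u:ub^\top\in\mathfrak g\}$ is a nonzero invariant subspace, and equals $\mathbb R^d$. By transposition, $a\xi^\top\in\mathfrak g$ for every $\xi$. The brackets $[ub^\top,a\xi^\top]$ now give $\mathfrak g=\mathfrak{gl}_d$.

We use two published results.

- If a family of elements generates the Lie algebra of a connected Lie group, their forward one-parameter semigroups generate a semigroup with nonempty interior (Krener, 1974).
- A subsemigroup of $SL_d(\mathbb R)$ with nonempty interior that is transitive on real projective space is the whole group (San Martin and Tonelli, 1995).

Normalize $\mathcal S_\infty$ to have determinant one. By the first result, it has nonempty interior. As in A.6, $C_\infty=\mathbb R^d$ makes every projective orbit dense. The set of lines that can be sent to a given line has nonempty interior, so the action is transitive. By the second result, every matrix with positive determinant has a positive multiple in $\mathcal S_\infty$.

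**Part (b), configurations.** Temporarily allow nondecreasing Lipschitz responses of any size. The resulting class of flows is invariant under conjugation by dilations. Let $\mathcal G$ be the closure of the positive multiples of these flows. It is a semigroup containing $GL_d^+$.

Large responses applied for short times give the flows of $a\,g(b^\top x)$ for nondecreasing $g$. Alternating with linear flows subtracts any linear function from $g$, so every Lipschitz $g$ is allowed. Conjugating by $GL_d^+$ and taking limits gives the flows of $u\,g(\xi^\top x)$ for all $u,\xi$. In particular, $\mathcal G$ contains the shears $x\mapsto x+g(x_k)e_i$ for $i\ne k$.

Enumerate the stable patterns as $h^1,\dots,h^K$. Some element of $\mathcal G$ sends $k\Psi'(0)$ to $x_{h^k}$ for every $k$. To see this, use linear maps to make the starting points $ke_1$ and to give the targets distinct second coordinates. Shears depending on $x_1$ set coordinates $2,\dots,d$. A shear depending on $x_2$ then sets the first coordinate.

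Consequently, some flow $F$ sends each $k\Psi'(0)$ into $\rho\operatorname{int}Q_{h^k}$, for a common $\rho>0$. Truncate its responses outside a neighborhood of these trajectories, and absorb constants into $c(t)$. For small $s>0$, the map $sF(\cdot/s)$ is then a flow of the limit system. It sends $\Psi(sk)$ into $s_0\operatorname{int}Q_{h^k}$, where $s_0=s\rho\le1$.

**Part (b), expansion.** Choose ramps $g_j^*$ from 0 to 1 that equal $h_j$ on $b_j^\top Q_h$ for every stable pattern $h$. Apply the responses $s\,g_j^*(\cdot/s)$ with $s=s_0e^{\kappa t}$ and $c=0$. While $v=x/s$ lies in $Q_h$, it satisfies

$$\dot v=-W(v-x_h)-\kappa v.$$

For small $\kappa>0$, it stays in the interior of $Q_h$. Stopping at $s=1$ completes the proof. ∎

### A.8 Proof of Proposition 4

The matrix $(M_{ij})_{i,j\le2}$ is invertible, so $\mathbb R^d=V\oplus V'$, where $V=\operatorname{span}(a_1,a_2)$ and $V'=\ker b_1^\top\cap\ker b_2^\top$. The cone $C_\infty$ is invariant under the forward flow of every nonnegative combination of $a_1b_1^\top$ and $a_2b_2^\top$. These flows preserve $V$ and fix $V'$ pointwise.

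On $V$, the combination $a_1b_1^\top/M_{11}+a_2b_2^\top/|M_{22}|$ has zero trace and positive determinant, so its nonzero orbits are ellipses. The flow of $a_1b_1^\top$ expands $a_1$, and that of $a_2b_2^\top$ contracts $a_2$. Together these flows are transitive on $V\setminus\{0\}$.

Thus $v+V\subset C_\infty$ for every $v\in C_\infty\setminus V'$. Such vectors are dense in $C_\infty$, as one sees by applying a short sweep and a short decay. Hence $C_\infty+V=C_\infty$.

The set $U=\{u:C_\infty+\mathbb Ru=C_\infty\}$ is therefore a nonzero subspace. For $u\in U$, $v\in C_\infty$ and $r\in\mathbb R$, the vector

$$e^{tJ_\lambda}(v+ru/t)-ru/t$$

lies in $C_\infty$ and tends to $v+rJ_\lambda u$ as $t\downarrow0$. So $U$ is invariant under every $J_\lambda$. Irreducibility gives $U=\mathbb R^d$, and hence $C_\infty=\mathbb R^d$.

For Gaussian weights, put $X=M_{11}M_{22}$ and $Y=M_{12}M_{21}$. The two modules satisfy the condition, in some order, exactly when $Y<X<0$. Swapping $a_1$ and $a_2$ exchanges $X$ and $Y$, while negating $a_1$ negates both. Since $X\ne Y$ almost surely, this event has probability $\frac14\Pr(XY>0)$.

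Given $a_1,a_2$, the variable $XY$ is a product of two independent, identically distributed, almost surely nonzero variables. It is therefore positive with probability at least $1/2$. Disjoint pairs of modules are independent, which gives the stated bound. ∎
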